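# Optimized Certainty Equivalent Risk with Unbounded Losses: Lower Bounds, Exact Rates, and a One-Sample Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the Optimized Certainty Equivalent (OCE) risk, its gradient and its minimizer can be learned from $m$ samples of an unbounded loss. We work under the variance conditions on the marginal utility proposed by Gupte, Prashanth and Bhat (2026).

For losses with $q$ moments, the worst-case mean-squared error (MSE) of the sample-average approximation (SAA) has exact order $m^{-(1-4/q)}$. Hence the $m^{-1/2}$ bound stated in that work for $q>4$ holds if and only if $q\ge 8$. Replacing the largest sample by the second largest lowers the MSE to $m^{-(1-2/q)}$, which is minimax optimal. For $q\ge4$, we also find both rates for every individual utility, and show that the same tuning-free estimator is optimal for each one.

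For the gradient, and for the minimizer of a strongly convex objective, the minimax MSE is $m^{-q/(q+2)}$ when the loss gradient has $q$ moments. It is $(\log m)^{2/\beta}/m$ when the tails decay like $e^{-x^\beta}$. Thus finite gradient variance, which gives the rate $1/m$ for an expected loss, does not give it for OCE.

## 1 Introduction

Risk measures are used in finance and insurance because rare, large losses matter, and these are the losses about which a sample says least. The OCE (Ben-Tal and Teboulle 2007) is a family of convex risk measures indexed by a utility $u$. It weights a loss $X$ by the marginal utility $u'(X-t)$ at an optimal threshold $t$. For the entropic, monotone mean-variance and quartic risks this weight is unbounded, so one sample can dominate an estimate.

Gupte, Prashanth and Bhat (2026), henceforth GPB, treat all such utilities through one condition: the weight has bounded variance. The condition does not restrict the growth or curvature of $u$, and it allows $u(X-t)$ to have infinite variance. GPB state upper bounds for estimation and optimization under it. We ask which rates the condition really permits.

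**Table 1.** Order of the MSE with $m$ samples in total, in the worst case over utilities. Each entry in the last two columns is both an upper and a lower bound. "Light" means that the squared norm of the loss gradient is sub-Gaussian.

| Target | Tails | Stated by GPB | GPB's estimator (this work) | Minimax (this work) |
|---|---|---|---|---|
| OCE | $q$ moments | $m^{-1/2}$ for $q>4$ | $m^{-(1-4/q)}$ | $m^{-(1-2/q)}$ |
| Gradient | $q$ moments | none | $m^{-(1-2/q)}$ | $m^{-q/(q+2)}$ |
| Gradient | light | $\log m/\sqrt m$ | $\sqrt{\log m}/m$ | $\sqrt{\log m}/m$ |
| Minimizer | $q$ moments | none | not studied | $m^{-q/(q+2)}$ |
| Minimizer | light | $m^{-1/2}$ | not studied | $\sqrt{\log m}/m$ |

**Our contributions.** We first find the worst-case MSE of SAA and the minimax MSE, including their dependence on the variance and moment bounds (Theorem 1). They differ by a power of $m$, and changing one sample closes the gap.

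We then fix an arbitrary utility and give explicit formulas for both rates (Theorem 2). For the quartic risk with six moments, SAA has rate $m^{-1/3}$ and the optimal rate is $m^{-2/3}$.

Finally, we give matching bounds for gradient estimation and strongly convex optimization with unbounded gradients (Theorems 3 and 4). The lower bound holds for a two-asset portfolio problem with a fixed smooth utility.

**Related work.** Prashanth and Bhat (2022) analyze SAA for Lipschitz utilities. Bartl and Tangpi (2020) obtain mean absolute error $O(m^{-1/2})$ when $u$ grows like $x^a$ and the loss has $2a$ moments. Ghosh, Prashanth and Jagannathan (2024) obtain MSE $O(1/m)$ for smooth, strongly convex utilities when $u(X-t)$ has finite variance and the weight has four moments. Krätschmer (2023) bounds deviations of SAA optimal values. For Conditional Value-at-Risk, whose weights are bounded, heavy tails are studied by Bartl and Eckstein (2024) and Mulumudi et al. (2026). Yang and Yuan (2026) show that rare samples can spoil the expected regret of SAA in risk-neutral linear optimization, and that truncation repairs it.

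Our results differ in three respects: (i) they allow unbounded weights together with infinite variance of $u(X-t)$; (ii) they are sharp for each utility separately; (iii) they include minimax lower bounds for the gradient and the minimizer.

Several tools are borrowed. Removing extreme samples is classical for means (Mori 1976; Lugosi and Mendelson 2021). So are lower bounds from one rare atom (Devroye et al. 2016), and our exponent $1-2/q$ is the one for a mean with $2q/(q+2)$ moments. Bounding the error of a minimizer by the gradient error at the optimum is standard (Shapiro, Dentcheva and Ruszczyński 2021). From GPB we take the observation that a change of threshold moves all weights in the same direction.

**Preliminaries.** We write $x^\pm=\max\{\pm x,0\}$ and $x\wedge y=\min\{x,y\}$. The $L_p$ norm of a random variable (r.v.) is $\|\cdot\|_p$, and the Euclidean norm is $|\cdot|$. We write $a_m\asymp b_m$ if $a_m/b_m$ stays between two positive constants. Throughout, $m\ge2$.

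We use Le Cam's two-point bound (Tsybakov 2009, Chapter 2). If two laws of the data are at total variation distance at most $1/2$ and their targets differ by $\Delta$, then every estimator has MSE at least $\Delta^2/16$ under one of them.

## 2 OCE Risk Under a Variance Condition

**Definition 1.** A *utility* is a convex, nondecreasing, continuously differentiable $u:\mathbb R\to\mathbb R$ such that $1$ is interior to the range of $u'$. A r.v. $X$ is *admissible* if $u(X-s)$ and $u'(X-s)$ are integrable for all $s$. Its risk is
$$\mathrm{OCE}(X)=\inf_{s\in\mathbb R}\{s+\mathbb E\,u(X-s)\}.$$

The OCE is monotone and commutes with adding constants. The infimum is attained exactly at the roots $t$ of $\mathbb E\,u'(X-t)=1$, which we call *thresholds*. Put $w(x)=u'(x-t)$. By monotonicity, the *weight* $w(X)$ is almost surely the same for all thresholds.

Suppose $u'(x_0)=1$. Replacing $u$ by $u(\cdot+x_0)-u(x_0)$ shifts all risks by one constant and leaves the weights unchanged. We may therefore take $u$ to be *normalized*, meaning $u(0)=0$ and $u'(0)=1$.

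**Assumption 1.** $X$ is admissible, $\|X\|_q\le T$, and $\mathrm{Var}\,w(X)\le\sigma^2$, where $q>2$ and $T,\sigma>0$.

For $q>4$, these are the conditions on $X$ in Lemma 2 of GPB. Let $\mathcal P(u)$ be the set of laws that satisfy them, and put $\kappa^2=1+\sigma^2$.

The following comparison replaces the Wasserstein bound of GPB. It needs the variance condition for only one of the two laws.

**Proposition 1.** Let $X$ satisfy Assumption 1 and let $X'$ be bounded. Put $S(x)=P(X>x)$ and $R(x)=P(X'>x)$, and suppose that $R=0$ wherever $S=0$. Then, integrating over $\{S>0\}$,
$$-\kappa\int\frac{(S-R)^+}{\sqrt S}\,dx\;\le\;\mathrm{OCE}(X')-\mathrm{OCE}(X)\;\le\;\kappa\int\frac{(R-S)^+}{\sqrt S}\,dx .$$

## 3 OCE Risk Estimation

Let $\mathbf Z=(Z_1,\dots,Z_m)$ be independent copies of $X$. The SAA estimator $\mathrm{OCE}_m(\mathbf Z)$ is the OCE of their empirical law. Let $\mathbf Z^\circ$ be $\mathbf Z$ with its largest entry replaced by its second largest. The *corrected estimator* is $\mathrm{OCE}_m(\mathbf Z^\circ)$. It uses none of $q$, $T$ and $\sigma$.

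Write $\mathcal E^{\rm SAA}_m(u)$ and $\mathcal E^\circ_m(u)$ for the worst-case MSEs of these estimators over $\mathcal P(u)$. Write $\mathcal E^*_m(u)$ for the infimum of the worst-case MSE over all estimators.

**Theorem 1.** Let $q>2$ and $c_q=q/(q-2)$.

(a) For every utility,
$$\mathcal E^\circ_m(u)\le16c_q^2\,\kappa^2T^2\,m^{-(1-2/q)}.$$

(b) For every utility,
$$\mathcal E^{\rm SAA}_m(u)\le25c_q^2\,\kappa^2T^2\,m^{-(1-4/q)}.$$
If $\kappa^2\le m$, the factor $\kappa^2$ can be replaced by $\kappa^{2-4/q}$.

(c) If $\sigma\ge1$ and $\kappa^2\le m$, then
$$\sup_u\mathcal E^*_m(u)\ge\frac{\sigma^2T^2}{1600}\,m^{-(1-2/q)},\qquad \sup_u\mathcal E^{\rm SAA}_m(u)\ge\frac{\sigma^{2-4/q}T^2}{32}\,m^{-(1-4/q)}.$$

The gap has a simple cause. Assumption 1 allows an atom with probability of order $m^{-2}$, size $m^{2/q}$ and weight $m$. It enters the sample with probability about $1/m$, and then moves the SAA estimate by a constant fraction of its size. The corrected estimator ignores the atom unless it appears twice.

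**Rates for a given utility.** For normalized $u$ and $k\ge1$, let $u_k(z)=\int_0^z(u'(x)\wedge k)\,dx$. For $z\ge0$, let $\Phi(z)=z^q+u'(z)^2$. Define
$$r_m=\sup_{z\ge0}\frac{u(z)^2}{\Phi(z)\max\{m,\Phi(z)\}},\qquad s_m=\sup_{z\ge0}\frac{u_m(z)^2}{m\,\Phi(z)}.$$
Both are finite, since $u(z)\le zu'(z)$ and $u_m(z)\le mz$.

**Theorem 2.** For every normalized utility $u$, every $q\ge4$ and all $T,\sigma>0$,
$$\mathcal E^*_m(u)\asymp\mathcal E^\circ_m(u)\asymp r_m,\qquad \mathcal E^{\rm SAA}_m(u)\asymp s_m .$$
The constants depend only on $u,q,T$ and $\sigma$.

**Example 1 (Entropic risk).** Here $u(z)^2/\Phi(z)$ is bounded, so both rates are $1/m$.

**Example 2 (Power utilities).** Suppose $u'(z)\asymp(1+z)^{a-1}$ for $z\ge0$, with $a\ge2$. This includes the monotone mean-variance family in GPB. If $q\ge2a$, both rates are $1/m$. Otherwise put $\nu=\max\{q,2a-2\}$. The two suprema are reached, up to constants, at $z=m^{1/\nu}$ and $z=m^{1/(a-1)}$, which gives
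$$r_m\asymp m^{-2+2a/\nu},\qquad s_m\asymp m^{-1+(2a-\nu)/(a-1)}.$$
The single utility with $a=1+q/2$ attains both exponents of Theorem 1.

**Example 3 (Quartic risk).** For $a=4$ and $4\le q\le6$, we get $r_m\asymp m^{-2/3}$ and $s_m\asymp m^{-1/3}$.

**Remark 1.** Lemma 2 of GPB states that $\mathcal E_m^{\rm SAA}(u)\le108\kappa^2T^2/\sqrt m$ for $q>4$. Theorem 1(b) proves this for $q\ge8$, and Example 2 disproves it for every $4<q<8$. Their proof treats overestimation by symmetry, which would require a variance bound for the *empirical* weights. The corrected estimator satisfies the stronger bound $64\kappa^2T^2m^{-(1-2/q)}$ for all $q\ge4$.

## 4 OCE Risk Optimization

Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter $D$. Let $F(\theta,\xi)$ be continuously differentiable in $\theta$ and admissible for each $\theta\in\Theta$. Denote its weight by $w_\theta$. Our targets are
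$$G(\theta)=\mathbb E[w_\theta\nabla F(\theta,\xi)],\qquad \theta_*=\arg\min_{\theta\in\Theta}\mathrm{OCE}(F(\theta,\xi)).$$
The first is the expression for the OCE gradient in Theorem 3 of GPB. Their estimator $Q_\theta$ is the same expression under the empirical law of independent copies $Z_1,\dots,Z_m$ of $\xi$.

**Assumption 2.** There is a known function $\Lambda=\Lambda(\xi)$ such that, for all $\theta\in\Theta$,
$$|\nabla F(\theta,\xi)|\le\Lambda,\qquad \mathrm{Var}\,w_\theta\le\sigma^2,\qquad \mathbb E[w_\theta^2\Lambda^2]\le V^2 .$$
Moreover, one of the following holds:

- (H) $\|\Lambda\|_q\le B$, where $q>2$;
- (L) $\mathbb E\exp((\Lambda/B)^\beta)\le2$, where $\beta\ge2$.

In both cases $\|\Lambda\|_2\le B$. GPB assume that $F$ is $L$-smooth and that $w_\theta$ and $w_\theta\nabla F$ have bounded variance. These imply the displayed conditions with $\Lambda=|\nabla F(\theta_0,\xi)|+LD$ for any $\theta_0\in\Theta$, provided $\Lambda\in L_2$, because $\Lambda\le|\nabla F(\theta,\xi)|+2LD$. Conditions (H) and (L) replace their almost sure gradient bound. Their sub-Gaussian condition on $|\nabla F|^2$ for portfolios corresponds to $\beta=4$.

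We start with the estimator of GPB.

**Proposition 2.** Under Assumption 2, $\mathbb E|Q_\theta-G(\theta)|^2$ is $O(m^{-(1-2/q)})$ in case (H) and $O((\log m)^{2/\beta}/m)$ in case (L). The constants do not depend on $u$ or $d$. The first order is attained by a sequence of instances with $\Theta=\{0\}$, $\sigma=B=1$ and $V=2$.

**Trimmed estimators.** Define a level $M$ and a rate $\rho_m$ by
$$\text{(H):}\quad M=Bm^{1/(q+2)},\quad\rho_m=m^{-q/(q+2)};$$
$$\text{(L):}\quad M=B(\log2m)^{1/\beta},\quad\rho_m=(\log 2m)^{2/\beta}/m.$$
Discard the samples with $\Lambda(Z_j)>M$. Let $Q^\circ_\theta$ be the estimator of GPB computed from the remaining samples, and let $\hat\theta$ minimize their empirical OCE over $\Theta$. If no sample remains, set $Q_\theta^\circ=0$ and take any $\hat\theta\in\Theta$.

**Theorem 3.** Let Assumption 2 hold, and put $A=3V+(3+\sigma)B$. For every $\theta\in\Theta$,
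$$\mathbb E|Q^\circ_\theta-G(\theta)|^2\le A^2\rho_m .$$
If $F(\cdot,\xi)$ is also $\mu$-strongly convex almost surely, then
$$\mathbb E|\hat\theta-\theta_*|^2\le(D+2A/\mu)^2\rho_m.$$

These rates cannot be improved, even in the following problem.

**Example 4 (Two-asset portfolio).** Let $\xi=(X,Y)$, $\Theta=[-\frac12,\frac12]$ and $F(\theta,\xi)=X+\theta Y+\theta^2/2$. This is the loss from holding fractions $\frac12\pm\theta$ of assets with losses $X\pm Y/2$, plus a quadratic penalty.

**Theorem 4.** Fix $q>2$ in case (H), or $\beta\ge2$ in case (L). There are a $C^\infty$ utility and constants $\sigma,V,B,c>0$ for which the following holds for all large $m$.

In Example 4, there are two three-point laws of $\xi$ that satisfy Assumption 2 with $\Lambda=1+|X|+|Y|$ and have $G(\theta_*)=0$. Every estimator of $\theta_*$ from $m$ samples has MSE at least $c\rho_m$ under one of them. The same is true for every estimator of $G(0)$. In case (L), $u'$ is Lipschitz.

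**Remark 2.** The lower bound applies to any algorithm that draws $m$ samples, however it processes them. In the strongly convex case, GPB state an MSE of order $1/n$ after $n(n+1)/2$ samples, that is, $m^{-1/2}$. With light tails this improves to $\sqrt{\log m}/m$ and no further. With $q$ moments it improves for every $q>2$, and the exponent $1/2$ is the limit as $q\downarrow2$. The risk-neutral version of Example 4 only requires estimating $\mathbb EY$, and has rate $1/m$ throughout.

## 5 Conclusions

Under a variance bound on the marginal utility, SAA can lose a power of $m$ in MSE. Changing one sample restores the optimal rate for every utility when $q\ge4$. For gradients and strongly convex minimizers, the tails of the loss gradient affect the minimax rate even when all relevant variances are bounded.

Our optimization bounds count samples rather than gradient evaluations, and their trimming level uses the tail parameters. We have not treated merely convex or non-convex objectives.

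---

# Supplementary Material

**Organization.** Appendix A proves the comparison inequality. Appendix B proves the estimation results, and Appendix C the optimization results.

## A Comparison of OCE risks

Let $X$ have threshold $t$. For any $X'$ and $s$, convexity gives
$$u(X'-s)\ge u(X-t)+w(X)(X'-X+t-s).$$
Take expectations, use $\mathbb Ew(X)=1$, add $s$ and minimize over $s$. Whenever $w(X)(X'-X)$ is integrable, we obtain
$$\mathrm{OCE}(X')\ge\mathrm{OCE}(X)+\mathbb E[w(X)(X'-X)].\tag{1}$$

### A.1 Proof of Proposition 1

Choosing $s=t$ in the definition of $\mathrm{OCE}(X')$ gives
$$\mathrm{OCE}(X')-\mathrm{OCE}(X)\le\mathbb Eu(X'-t)-\mathbb Eu(X-t)=\int w(x)(R-S)\,dx.$$
Since $w$ is nonnegative and nondecreasing, $w(x)^2S(x)\le\mathbb Ew(X)^2\le\kappa^2$. The upper bound follows.

For the lower bound, realize $X$ and $X'$ as nonincreasing functions of one uniform r.v. $U$, say $X=f(U)$. Up to null sets, $\{X'\le x<X\}=\{R(x)\le U<S(x)\}$. By (1) and Tonelli's theorem,
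$$\mathrm{OCE}(X)-\mathrm{OCE}(X')\le\mathbb E[w(X)(X-X')^+]=\int_{\{R<S\}}\int_{R(x)}^{S(x)}w(f(y))\,dy\,dx .$$
The function $w\circ f$ is nonincreasing, so its average over $[R,S]$ is at most its average over $[0,S]$. By Cauchy–Schwarz, the latter is at most $\kappa/\sqrt S$. ∎

## B OCE estimation

In this appendix $u$ is normalized.

### B.1 Two-point laws

For $z>0$, let $X_{p,z}$ equal $z$ with probability $p$ and $0$ otherwise. Put $v(p,z)=\mathrm{OCE}(X_{p,z})$. Then $v\ge0$, $v(0,z)=0$ and $v(1,z)=z$.

**Lemma 5.** Let $\ell>0$ and $\eta\in(0,1]$ satisfy $u'(-\ell)\le1-\eta$. Let $p\in(0,1]$.

1. $\mathrm{Var}\,w(X_{p,z})\le p\,(u'(z)-u'(-z))^2\le p\,u'(z)^2$.
2. $v(p,z)\ge\eta p\,[u_{1/p}(z)-\ell u'(z)]$.
3. If the law of $X_{p',z}$ is in $\mathcal P(u)$ for all $p'\le p$, then
$$\sqrt{\mathcal E_m^*(u)}\ge \frac{v(p,z)}{20\max\{1,\sqrt{mp}\}}.$$
4. If the law of $X_{p,z}$ is in $\mathcal P(u)$ and $p\le1/(2m)$, then
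$$\sqrt{\mathcal E_m^{\rm SAA}(u)}\ge\tfrac12\sqrt{mp}\;v(1/m,z).$$

*Proof.* Since $u'(0)=1$, there is a threshold $t\in[0,z]$. Both values of the weight lie in $[u'(-z),u'(z)]$, which gives part 1.

For part 2, we have $u(-t)\le0$ and
$$t+u(-t)=\int_0^t(1-u'(-y))\,dy\ge\eta(t-\ell)^+.$$
Also $u(z-t)\ge u_{1/p}(z-t)\ge0$. Hence
$$v(p,z)=t+(1-p)u(-t)+p\,u(z-t)\ge\eta\big[(t-\ell)^++p\,u_{1/p}(z-t)\big].$$
On $[0,z]$, the slope of $u_{1/p}$ is at most $u'(z)\wedge(1/p)$. Therefore
$$u_{1/p}(z-t)\ge u_{1/p}(z)-\ell u'(z)-(t-\ell)^+/p,$$
and part 2 follows.

For part 3, let $n=\lceil4\sqrt{mp}\rceil$ and $\varphi=n^{-1}\arcsin\sqrt p\le\pi/(8\sqrt m)$. Put $p_i=\sin^2(i\varphi)$ for $0\le i\le n$. For some $i$, the risks at $p_i$ and $p_{i+1}$ differ by at least $v(p,z)/n$. The corresponding laws have Hellinger affinity $\cos\varphi$. Their $m$-fold products are thus at total variation distance at most
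$$(1-\cos^{2m}\varphi)^{1/2}\le\sqrt m\,\varphi<1/2.$$
Apply Le Cam's bound and $n\le5\max\{1,\sqrt{mp}\}$.

For part 4, the SAA estimate is $0$ if no sample equals $z$, and $v(1/m,z)$ if exactly one does. Each event has probability at least $mp/2$. The two squared errors sum to at least $v(1/m,z)^2/2$. ∎

### B.2 Proof of Theorem 1

**Part (a).** Fix $x$, write $S=S(x)$, and let $N\sim\mathrm{Bin}(m,S)$ count the samples above $x$. The empirical survival function of $\mathbf Z^\circ$ is $R(x)=N\mathbf 1\{N\ge2\}/m$.

Both $\mathbb E(N/m-S)^2$ and $\mathbb E(N/m-R)^2=P(N=1)/m^2$ are at most $S(1-S)/m$. Further, $N^2\mathbf 1\{N\ge2\}\le2N(N-1)$ gives
$$\mathbb E R(x)^2\le2S(x)^2,\tag{2}$$
so $\mathbb E(R-S)^2\le3S^2$. Hence
$$\frac{\|R-S\|_2}{\sqrt S}\le2\min\Big\{\sqrt{(1-S)/m},\sqrt S\Big\}.$$

By Markov's inequality, $1-S(x)\le(T/|x|)^q$ for $x<0$ and $S(x)\le(T/x)^q$ for $x>0$. Integration gives
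$$\int_{-\infty}^0\sqrt{1-S}\,dx\le c_qT,\qquad \int_0^\infty\min\{m^{-1/2},\sqrt S\}\,dx\le c_qTm^{1/q-1/2}.\tag{3}$$
Consequently
$$I:=\int\min\Big\{\sqrt{(1-S)/m},\sqrt S\Big\}\,dx\le2c_qTm^{1/q-1/2}.$$
By Proposition 1 and Minkowski's integral inequality, the root MSE is at most $2\kappa I$.

**Part (b).** Let $e=\mathrm{OCE}_m(\mathbf Z)-\mathrm{OCE}(X)$. Since $(S-N/m)^+\le S$, Proposition 1 gives $\|e^-\|_2\le\kappa I$.

For $b>0$, monotonicity and translation equivariance give
$$\mathrm{OCE}_m(\mathbf Z)\le\mathrm{OCE}_m(\mathbf Z\wedge b)+\max_j(Z_j-b)^+.\tag{4}$$
The empirical survival function of $\mathbf Z\wedge b$ is $N/m$ below $b$ and zero from $b$ on. The last term in (4) has second moment at most $mT^qb^{2-q}$. Proposition 1 and (3) yield
$$\|e^+\|_2\le\frac{\kappa(c_qT+b)}{\sqrt m}+\sqrt{mT^qb^{2-q}}.$$
Take $b=T(m/k)^{2/q}$, with $k=1$ in general and $k=\kappa$ if $\kappa^2\le m$. In both cases $b\ge Tm^{1/q}$, and the last square root equals $kb/\sqrt m$. Thus
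$$\|e\|_2\le(3c_q+2)\,\kappa b/\sqrt m\le5c_q\,\kappa b/\sqrt m,$$
which gives both claims.

**Part (c).** Given $p$ and $K>1$, put $z=Tp^{-1/q}$ and $\ell=z/4$. Let $u'$ equal $0$ on $(-\infty,-\ell]$, $1$ at $0$ and $K$ on $[\ell,\infty)$, and interpolate linearly.

If $pK^2\le\sigma^2$, Lemma 5(1) places the law of $X_{p',z}$ in $\mathcal P(u)$ for all $p'\le p$. For any $p'\le1/K$, Lemma 5(2) with $\eta=1$ gives
$$v(p',z)\ge p'K(z-2\ell)=p'Kz/2.$$

With $p=1/m$ and $K=\sigma\sqrt m$, Lemma 5(3) gives $\sqrt{\mathcal E^*_m(u)}\ge\sigma Tm^{1/q-1/2}/40$.

With $p=\sigma^2/(2m^2)$ and $K=m$, Lemma 5(4) gives
$$\mathcal E_m^{\rm SAA}(u)\ge mpz^2/16\ge\sigma^{2-4/q}T^2m^{4/q-1}/32.\qquad∎$$

### B.3 Proof of Theorem 2

Constants $c,C>0$ depend only on $u,q,T,\sigma$ and may change from line to line. Choose $\ell>0$ and $\eta\in(0,1)$ with $u'(-\ell)\le1-\eta$ and $u'(\ell)\ge1/(1-\eta)$.

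We first note that
$$c/m\le r_m\le s_m.\tag{5}$$
For the first inequality, take $z=1$. For the second, use $u(z)\le u_m(z)\max\{1,u'(z)/m\}$ and $u'(z)^2\le\Phi(z)$.

**Step 1: bounds on thresholds.** Let $s$ be a threshold of an admissible r.v. $X'$. The equation $\mathbb Eu'(X'-s)=1$ implies
$$P(X'<s+\ell)\ge\eta,\qquad \mathbb E\big[u'(X'-s)\mathbf 1\{X'>s-\ell\}\big]\ge\eta .$$
By the Markov and Cauchy–Schwarz inequalities,
$$((s+\ell)^-)^4\le\eta^{-1}\,\mathbb E X'^4,\qquad ((s-\ell)^+)^4\le\eta^{-2}\,\mathbb E[u'(X'-s)^2]\;\mathbb E[(X'^+)^4].\tag{6}$$

In particular, thresholds are bounded by $C$ over $\mathcal P(u)$. Both estimators commute with translations. For the upper bounds we may therefore translate $X$ to have threshold $0$. Then
$$\mathbb Eu'(X)=1,\qquad\mathrm{OCE}(X)=\mathbb Eu(X),\qquad\|X\|_q\le C,\qquad\mathbb E\Phi(X^+)\le C.$$

**Step 2: truncation.** The function $\Phi$ increases continuously from $1$ to infinity. Let $b>0$ solve $\Phi(b)=m$, and put $x_j=Z_j\wedge b$. We have:

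- $|u(z)|\le|z|$ for $z\le0$;
- $u(z)^2\le mr_m\Phi(z)$ for $0\le z\le b$;
- $u(z)\le\sqrt{r_m}\,\Phi(z)$ for $z\ge b$.

With (5), these give
$$\mathbb Eu(x_1)^2\le Cmr_m,\qquad \delta:=\mathbb E[u(X)-u(X\wedge b)]\le C\sqrt{r_m}.\tag{7}$$
Hence
$$\Big\|\frac1m\sum_ju(x_j)-\mathrm{OCE}(X)\Big\|_2\le C\sqrt{r_m}.\tag{8}$$

**Step 3: overestimation.** With $R$ as in (2),
$$\mathrm{OCE}_m(\mathbf Z^\circ)\le\frac1m\sum_ju(Z_j^\circ)\le\frac1m\sum_ju(x_j)+\int_b^\infty u'(x)R(x)\,dx.$$
By (2) and Minkowski's inequality, the integral has $L_2$ norm at most $\sqrt2\int_b^\infty u'S\,dx=\sqrt2\,\delta$. So the positive part of the corrected estimator's error has $L_2$ norm at most $C\sqrt{r_m}$.

For SAA, choose $b'>0$ with $u'(b')=m$, or $b'=\infty$ if there is no such point. By (4),
$$\mathrm{OCE}_m(\mathbf Z)\le\frac1m\sum_j\big[u(Z_j\wedge b')+m(Z_j-b')^+\big]=\frac1m\sum_ju_m(Z_j).$$
The right side has mean at most $\mathrm{OCE}(X)$. Its variance is at most $\mathbb EX^2/m+s_m\mathbb E\Phi(X^+)\le Cs_m$. So the positive part of the SAA error has $L_2$ norm at most $C\sqrt{s_m}$.

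**Step 4: underestimation.** Put $y_j=Z_j^\circ\wedge b$. Both estimators are at least $\mathrm{OCE}_m(\mathbf y)$. Let $s$ be the smallest threshold of the empirical law of $\mathbf y$. Convexity gives
$$\mathrm{OCE}_m(\mathbf y)\ge\frac1m\sum_ju(y_j)-s\Delta,\qquad \Delta=\frac1m\sum_ju'(y_j)-1.\tag{9}$$
We bound the average, $\Delta$ and $s$ in turn.

The vectors $\mathbf x$ and $\mathbf y$ differ in at most one entry, and every entry of $\mathbf y$ occurs in $\mathbf x$. Their averages of $u$ thus differ by at most $\frac2m\max_j|u(x_j)|$. By (7), this has second moment at most $Cr_m$. So (8) also holds for $\mathbf y$.

Next, $0\le u'(x_j)\le\sqrt m$, so the two averages of $u'$ differ by at most $m^{-1/2}$. Also,
$$0\le1-\mathbb Eu'(x_1)\le\kappa\sqrt{P(X>b)}\le C/\sqrt m.$$
The centered variable $\zeta=u'(x_1)-\mathbb Eu'(x_1)$ has $\mathbb E\zeta^2\le\kappa^2$ and $\mathbb E\zeta^4\le m\kappa^2$. An average of $m$ independent copies has fourth moment at most $(\kappa^2+3\kappa^4)/m^2$. Hence $\|\Delta\|_4\le C/\sqrt m$.

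Finally, apply (6) to the empirical law of $\mathbf y$. Since $\sum_jy_j^4\le2\sum_jZ_j^4$, we get $\|s^-\|_4\le C$. When $s>0$, both $u'(y_j-s)^2$ and $(y_j^+)^4$ are at most $\Phi(x_j^+)$. Here we use $q\ge4$. Therefore
$$\mathbb E((s-\ell)^+)^4\le\eta^{-2}\,\mathbb E\Big(\frac1m\sum_j\Phi(x_j^+)\Big)^2\le C,$$
because the summands are independent, at most $m$, and have mean at most $C$. Thus $\|s\|_4\le C$ and $\|s\Delta\|_2\le C/\sqrt m$.

By (9) and (5), the negative part of either error has $L_2$ norm at most $C\sqrt{r_m}$. Together with Step 3, this proves $\mathcal E_m^\circ(u)\le Cr_m$ and $\mathcal E_m^{\rm SAA}(u)\le Cs_m$.

**Step 5: lower bounds.** Choose $z_0\in(0,T]$ with $u'(z_0)-u'(-z_0)\le\sigma$. Parts 1 and 3 of Lemma 5, with $p=1$, give
$$\sqrt{\mathcal E_m^*(u)}\ge z_0/(20\sqrt m).\tag{10}$$

Let $\varepsilon=\min\{1/2,\sigma^2,T^q\}$. For $z>0$, put $p=\varepsilon/\Phi(z)$. The law of $X_{p',z}$ is in $\mathcal P(u)$ for all $p'\le p$. Moreover $pu'(z)\le\sqrt p\le1$, so $u_{1/p}(z)=u(z)$. Parts 2 and 3 of Lemma 5 give
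$$20\sqrt{\mathcal E_m^*(u)}\ge\frac{\eta\,(pu(z)-\ell\sqrt p)}{\max\{1,\sqrt{mp}\}}\ge\frac{\eta\varepsilon\,u(z)}{\sqrt{\Phi(z)\max\{m,\Phi(z)\}}}-\frac{\ell}{\sqrt m}.$$
Take the supremum over $z$ and absorb the last term using (10). This gives $\mathcal E_m^*(u)\ge cr_m$.

It remains to treat SAA. The terms of $s_m$ with $\Phi(z)\le m$ are at most $r_m\le C\mathcal E_m^{\rm SAA}(u)$. If $\Phi(z)>m$, then $p\le1/(2m)$, and parts 2 and 4 of Lemma 5 give
$$2\sqrt{\mathcal E_m^{\rm SAA}(u)}\ge\eta\sqrt{p/m}\,\big[u_m(z)-\ell u'(z)\big]\ge\frac{\eta\sqrt\varepsilon\,u_m(z)}{\sqrt{m\Phi(z)}}-\frac\ell{\sqrt m}.$$
Using (10) again, we obtain $\mathcal E_m^{\rm SAA}(u)\ge cs_m$. ∎

## C OCE optimization

Fix $\theta$. Let $w_j$, $g_j$ and $\Lambda_j$ be the population weight, the loss gradient and the envelope at $Z_j$.

For a nonempty $J\subseteq\{1,\dots,m\}$, let $\hat w_j$ be the weights under the empirical law of $(Z_j)_{j\in J}$, so that $\sum_{j\in J}\hat w_j=|J|$. The two sets of weights differ only through the threshold. Hence all differences $\hat w_j-w_j$ have the same sign, as GPB observed, and
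$$\Big|\sum_{j\in J}(\hat w_j-w_j)g_j\Big|\le\max_{j\in J}\Lambda_j\;\Big|\sum_{j\in J}(w_j-1)\Big|.\tag{11}$$

We also fix a $C^\infty$ function $\psi$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and increases strictly in between.

### C.1 Proof of Proposition 2

Let $\bar w=\frac1m\sum_jw_j$. By (11),
$$\mathbb E|Q_\theta-G(\theta)|^2\le2\,\mathbb E\big[\max_j\Lambda_j^2\,(\bar w-1)^2\big]+2V^2/m.$$
For any $b>0$, we have $\max_j\Lambda_j^2\le b^2+\sum_j\Lambda_j^2\mathbf 1\{\Lambda_j>b\}$. Independence gives
$$\mathbb E[(\bar w-1)^2\mid Z_j]\le(w_j-1)^2/m^2+\sigma^2/m.$$
It follows that
$$\mathbb E|Q_\theta-G(\theta)|^2\le2\sigma^2\Big(\frac{b^2}m+\mathbb E[\Lambda^2\mathbf 1\{\Lambda>b\}]\Big)+\frac{4V^2+2B^2}m .$$

In case (H), take $b=Bm^{1/q}$. The tail expectation is then at most $B^2m^{2/q-1}$. In case (L), take $b=B(\log (2m^2))^{1/\beta}$. Then $P(\Lambda>b)\le m^{-2}$, and the tail expectation is at most $\|\Lambda\|_4^2/m=O(B^2/m)$. This proves both upper bounds.

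For sharpness, take $F$ from Example 4, with $\Theta=\{0\}$, $\Lambda=|Y|$ and $u'(x)=2\psi(x+4)+m\psi(x)$. Let $\xi$ equal $(-6,0)$, $(-2,0)$ and $(0,m^{1/q})$ with probabilities $\frac12$, $\frac12-\frac1m$ and $\frac1m$. Zero is a threshold, and the weights are $0,2,2$. So Assumption 2 holds with the stated constants, and $G(0)=2m^{1/q-1}$.

Consider the event that the third atom occurs exactly once and the count $n$ of the second satisfies $2(n+1)\le m-\sqrt m$. By the central limit theorem, its probability has a positive limit. On this event, an empirical threshold $s\in(-1,0)$ is given by $m\psi(-s)=m-2(n+1)$. The third atom then has empirical weight at least $2+\sqrt m$, so $Q_0-G(0)\ge m^{1/q-1/2}$. ∎

### C.2 Proof of Theorem 3

**Gradient.** Let $I_j=\mathbf 1\{\Lambda_j\le M\}$, $J=\{j:I_j=1\}$ and $\tau=P(\Lambda>M)$. In both cases,
$$\tau\le\rho_m,\qquad 1/m\le\rho_m,\qquad M^2/m=B^2\rho_m,\qquad M\tau\le B\sqrt\tau .$$
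We have $|Q_\theta^\circ|\le M$ and $|J|\,Q_\theta^\circ=\sum_{j\in J}\hat w_jg_j$. By (11),
$$|Q^\circ_\theta-G(\theta)|\le\frac Mm\sum_j(1-I_j)+\frac Mm\Big|\sum_jI_j(w_j-1)\Big|+\Big|\frac1m\sum_jI_jw_jg_j-G(\theta)\Big|.$$
This also holds when $J$ is empty.

Each term involves an average of independent variables, whose $L_2$ norm we bound by the size of its mean plus its standard deviation. We use $\mathbb E[w_1\Lambda_1(1-I_1)]\le V\sqrt\tau$ and $\mathbb E[I_1(w_1-1)]=-\mathbb E[(1-I_1)(w_1-1)]$. The three norms are at most
$$B\sqrt\tau+\frac M{\sqrt m},\qquad (V+B)\sqrt\tau+\frac{M\sigma}{\sqrt m},\qquad V\sqrt\tau+\frac V{\sqrt m}.$$
Their sum is at most $A\sqrt{\rho_m}$.

**Minimizer.** Let $t_*$ be a threshold at $\theta_*$. Then $\theta_*$ minimizes $\theta\mapsto\mathbb Eu(F(\theta,\xi)-t_*)$ over $\Theta$. The integrand is convex in $\theta$, so its difference quotients along a segment are monotone. Monotone convergence gives
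$$\langle G(\theta_*),\theta-\theta_*\rangle\ge0\quad\text{for all }\theta\in\Theta.$$

Suppose $J$ is nonempty. Apply (1) under the empirical law of the retained samples. Strong convexity and the optimality of $\hat\theta$ give
$$0\ge\langle Q^\circ_{\theta_*},\hat\theta-\theta_*\rangle+\frac\mu2|\hat\theta-\theta_*|^2 .$$
The last two inequalities imply $|\hat\theta-\theta_*|\le\frac2\mu|Q^\circ_{\theta_*}-G(\theta_*)|$.

The set $J$ is empty with probability $\tau^m\le\rho_m$, and the error is then at most $D$. Adding the two $L_2$ bounds completes the proof. ∎

### C.3 Proof of Theorem 4

We place two common scenarios where $u'$ is flat and a rare one where it is steep. An undetectable change in the common probabilities must then be absorbed entirely by the weight of the rare scenario.

**The utility.** Let $\gamma=q/2-1$ in case (H) and $\gamma=0$ in case (L). Define
$$u'(x)=2\psi(x+4)+\sum_{j\ge1}2^{j\gamma}\,\psi(x-2^j).$$
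This is $0$ on $(-\infty,-4]$ and $2$ on $[-3,2]$. It is Lipschitz if $\gamma=0$.

**The parameters.** Let $z$ be the largest power of two not exceeding $m^{1/(q+2)}$ in case (H), or $(\frac12\log m)^{1/\beta}$ in case (L). Then $z\to\infty$ and $z^2/m\asymp\rho_m$. Take $m$ large enough that $z\ge2$, and put
$$K=z^\gamma,\qquad p=\frac1{K\sqrt m},\qquad W=u'(4z).$$
For $y\in[0,1]$, we have $u'(z+y)=u'(z)+K\psi(y)$.

In case (H), $p\le z^{-q}$ and $W=O(z^{q/2-1})$. In case (L), $p=m^{-1/2}\le e^{-z^\beta}$ and $W=O(z)$. In both cases,
$$pW^2z^2=O(1),\qquad pWz^2\to0.\tag{12}$$

**The two laws.** For $\lambda\in\{\frac14,\frac34\}$, put $\omega_\lambda=u'(z)+\lambda K\le W$. Let $P_\lambda$ have the following atoms.

| $(X,Y)$ | $(-6,0)$ | $(-2,0)$ | $(z,z)$ |
|---|---|---|---|
| Probability | $\frac12(1+p\omega_\lambda)-p$ | $\frac12(1-p\omega_\lambda)$ | $p$ |

By (12), the first two probabilities exceed $1/4$ for large $m$. Each changes by $pK/4=1/(4\sqrt m)$ between the two laws. The $\chi^2$ divergence is therefore at most $1/(2m)$, and the Kullback–Leibler divergence between the $m$-fold products is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

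**Verification of Assumption 2.** Let $|\theta|\le1$, so that $|\nabla F|\le\Lambda$. Since the weight has mean one, the first two atoms have weights at most $4$.

The first atom has the smallest loss. Its weight is thus at most $1$, and its value of $F-t$ is below $-3$. The loss of the third atom is larger by at most $2z+6$. Its weight is therefore at most $u'(2z+3)\le W$.

We have $\Lambda\le7$ on the first two atoms and $\Lambda\le3z$ on the third. Since $\Lambda\ge1$, (12) gives
$$\mathrm{Var}\,w_\theta\le\mathbb E[w_\theta^2\Lambda^2]\le28^2+9pW^2z^2=O(1).$$
In case (H), $\mathbb E\Lambda^q\le7^q+3^q$. In case (L), for large $m$,
$$\mathbb E\exp((\Lambda/14)^\beta)\le e^{1/4}+pe^{z^\beta/2}\le2.$$
So $\sigma$, $V$ and $B$ can be chosen independently of $m$.

**Separation.** For $|\theta|\le1/z$, put $t=\theta^2/2+\theta z-\psi^{-1}(\lambda)$. At the three atoms, $F-t$ lies in $(-7,-4)$, lies in $(-3,0)$, and equals $z+\psi^{-1}(\lambda)$, respectively. The values of $u'$ are $0$, $2$ and $\omega_\lambda$, with mean one under $P_\lambda$. So $t$ is a threshold, and
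$$G(\theta)=\theta+p\,\omega_\lambda z\qquad\text{for }|\theta|\le1/z.$$

By (12), the zero $-p\omega_\lambda z$ of this function lies in $(-1/z,1/z)\subset\Theta$ for large $m$. By (1) and strong convexity, it is the unique minimizer $\theta_*$. Hence both $\theta_*$ and $G(0)$ differ between the two laws by
$$\frac{pKz}2=\frac z{2\sqrt m}.$$
Le Cam's bound gives an MSE of at least $z^2/(64m)\ge c\rho_m$ for each target. ∎
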